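\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\argmax}{argmax}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}

\title{Tie-Breaking under Noise: a Linear Programming Model \\
for Separable NMF that Needs No Post-Processing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hottopixx is a linear programming model for separable nonnegative matrix factorization. Its objective serves to choose among duplicated columns in noiseless data. For noisy data, the known guarantees ignore the objective, and deal with near duplicates by clustering the solution. We ask whether the objective can still break the ties in the presence of noise. For Hottopixx it cannot: every objective fails at arbitrarily small noise levels, which settles a question of Gillis. A fixed-point argument gives a similar obstruction for a large class of deterministic convex models. We then show that a random objective succeeds if negative coefficients are allowed at a price. For a basis matrix of full column rank, thresholding the diagonal of the solution of one linear program selects one column per cluster, and selects \emph{the same columns for every admissible noise matrix}. With $n$ columns, rank $r$, noise level $\epsilon$, conditioning $\nu$ and accuracy $\rho$, the failure probability is $\mathcal{O}\big(\frac{\epsilon}{\nu\rho}\, r\log(1+\frac nr)\big)$. We prove that this rate is optimal among all algorithms with this property.
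\end{abstract}

\textbf{Keywords.} Nonnegative matrix factorization, separability, near duplicates, linear programming, Hottopixx, randomization.

\section{Introduction}

Nonnegative matrix factorization (NMF) is NP-hard \cite{V09}, but it becomes tractable when the basis vectors appear among the data points \cite{AGKM11}. A matrix $M$ is \emph{normalized and $r$-separable} if $M=WH$, where the columns of $W\in\R^{m\times r}_+$ and $H\in\R_+^{r\times n}$ sum to one, and $H(:,a_k)=e_k$ for some indices $a_1,\dots,a_r$. Throughout the paper, $M$ is such a matrix with $r\ge2$, and we observe
\[
\tilde M=M+N,\qquad \|N\|_1=\max_j\|N(:,j)\|_1\le\epsilon,\qquad \epsilon>0 .
\]
The task is to find $r$ columns of $\tilde M$ close to those of $W$. In applications there are usually many candidates: a topic has several specific words, and a material fills many pixels of a hyperspectral image. This paper is about how a convex model can choose among them.

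\subsection{Hottopixx and the Role of its Objective}

Bittorf, Recht, R\'e and Tropp \cite{BRRT12} fix a vector $p\in\R^n$ with distinct entries and solve
\begin{equation}\label{hott}
\begin{aligned}
\min_{X\in\R^{n\times n}_+}\quad & p^T\diag(X)\\
\text{such that}\quad & \|\tilde M-\tilde MX\|_1\le2\epsilon,\quad \tr(X)=r,\\
& X(i,j)\le X(i,i)\le1\ \text{ for all } i,j .
\end{aligned}
\end{equation}
Their algorithm, Hottopixx, returns the indices of the $r$ largest diagonal entries. Without noise, the optimal solution puts weight one on the cheapest copy of each column of $W$. This is the purpose of $p$.

Gillis \cite{G13} analyzed the noisy case. If no other column of $M$ is close to a column of $W$ and $\epsilon$ is small, every feasible solution of \eqref{hott} identifies $\{a_1,\dots,a_r\}$. With near duplicates, the weight can be shared inside a cluster. He therefore added a post-processing step, which groups the diagonal entries using the distances between the columns. He left open whether Hottopixx alone is robust below some noise level \cite[Section~3.3]{G13}.

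Later work has kept such a step. Gillis and Luce \cite{GL14} remove the trace constraint and suggest, as a heuristic, random entries of $p$ close to one; their guarantee for near duplicates still relies on clustering. So does the one of Mizutani \cite{M22}, whose model has no vector $p$. Other convex models remove near duplicates beforehand \cite{EMO12}, assume that the pure columns are isolated \cite{NFW22}, or aim to use all of them \cite{PLNG25}. To our knowledge, the following question has not been considered:
\begin{quote}
\emph{Does tie-breaking survive noise? That is, can the objective single out one column in each cluster, in such a way that the noise has no influence on the choice?}
\end{quote}

\begin{definition}
A set $\K=\{j_1,\dots,j_r\}$ is \emph{$\rho$-pure} if $H(k,j_k)\ge1-\rho$ for all $k$. An algorithm is \emph{$(\epsilon,\rho)$-exact at $M$} if there is one $\rho$-pure set that it returns on all inputs $M+N$ with $\|N\|_1\le\epsilon$.
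\end{definition}

A $\rho$-pure set satisfies $\|W-\tilde M(:,\K)\|_1\le2\rho+\epsilon$, so exactness implies robustness in the usual sense. Without near duplicates, it is the property proved in \cite[Section~2]{G13}. For a randomized algorithm, exactness is an event determined by its random choices; in particular, the noise may depend on these choices. It is a worst-case analogue of replicability \cite{ILPS22}.

\subsection{Conditioning}

With $\mathcal R=\{1,\dots,r\}\setminus\{k\}$, let
\[
\kappa=\min_k\min_{x\in\R^{r-1}_+}\|W(:,k)-W(:,\mathcal R)x\|_1,\qquad
\nu=\min_k\min_{x\in\R^{r-1}}\|W(:,k)-W(:,\mathcal R)x\|_1 .
\]
The first parameter is the one of \cite{G13}, where $W$ is called $\kappa$-robustly conical. The second is positive exactly when $W$ has full column rank, and $\sigma_{r}(W)\le\nu\le\kappa\le1$. A useful example, also taken from \cite{G13}, is
\begin{equation}\label{Wbeta}
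W_\beta=\begin{pmatrix}\beta I_r\\(1-\beta)e^T\end{pmatrix}\quad(0<\beta\le1),\qquad\text{for which}\quad \beta\le\nu\le\kappa\le2\beta .
\end{equation}

\subsection{Contribution and Outline of the Paper}

In Section~\ref{sec:neg}, we show that Hottopixx fails at all sufficiently small noise levels, for every $p$ and even for random $p$ (Theorem~\ref{th:hott}). We also show that continuous convex models cannot avoid sharing their weights (Theorem~\ref{th:kak}).

In Section~\ref{sec:pos}, we introduce a linear program of the same order of size as \eqref{hott}, with a random objective, whose diagonal is simply thresholded (Algorithm~\ref{alg}). Our main result is the following.

\medskip\noindent\textbf{(Theorem~\ref{th:main})} \emph{If $\nu>0$ and $0<\rho\le\frac1{10}$, then Algorithm~\ref{alg} is $(\epsilon,\rho)$-exact at $M$ with probability at least}
\[
1-3000\,\frac{\epsilon}{\nu\rho}\,r\ln\Big(1+\frac nr\Big).
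\]
No assumption is made on the number or position of the near duplicates. We know of no earlier convex model of the Hottopixx type that is provably robust to them without pre- or post-processing.

In Section~\ref{sec:tight}, we prove that, for $n\ge404r$, no algorithm improves this failure probability by more than a constant factor (Theorem~\ref{th:low}). We also attain it with $\kappa$ in place of $\nu$, by a method that does group the columns (Theorem~\ref{th:cone}). Hence the largest noise level at which exactness can be guaranteed with probability $\frac12$ is
\[
\epsilon=\Theta\left(\frac{\kappa\rho}{r\log(n/r)}\right).
\]

\subsection{Notation}

The columns of $M,\tilde M,W,H$ are $m_j,\tilde m_j,w_k,h_j$. We write $e$ for the all-one vector, $e_i$ for the unit vectors, and $\Delta^n$ for the unit simplex of $\R^n$. The positive and negative parts of $x$ are $x^+$ and $x^-$, so that $x=x^+-x^-$. For an index set $I$, we let $x(I)=\sum_{i\in I}x_i$. The \emph{clusters} are the disjoint sets
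\[
\Omega_k=\{i \mid H(k,i)>1/2\},\qquad 1\le k\le r .
\]

\section{Analysis of Hottopixx and of Deterministic Models}\label{sec:neg}

We first answer the question left open in \cite{G13}.

\begin{theorem}\label{th:hott}
For each $r\ge4$ there are $\epsilon_0>0$ and a matrix $W$ with $\kappa=\nu=\frac13$ such that the following holds for all $0<\epsilon\le\epsilon_0$ and $n\ge r+6$.
\begin{enumerate}
\item[(a)] For every $p$ with distinct entries, there are $H$ and $N$ such that, for every optimal solution of \eqref{hott}, all columns extracted by Hottopixx are at distance at least $\frac13$ from $w_4$.
\item[(b)] For every probability distribution on such vectors $p$, there are $H$ and $N$ for which this happens with probability at least $1-\frac{36}{n-r}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The construction is given in Appendix~\ref{app:hott}.
\end{proof}

One could hope to repair this by changing the model, or by computing $p$ from the data. Fix $W$, and let $\Phi(H)$ be the set of optimal diagonals of some model on the noiseless input $WH$. Suppose for instance that the model minimizes, over a fixed compact convex set, a function that is convex in $X$ and jointly continuous in $X$ and the data. Then $\Phi$ has nonempty convex values and a closed graph. The next result says that if such a model gives each cluster about the right total weight, then \emph{every} repartition of the weights occurs, approximately.

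\begin{theorem}\label{th:kak}
Let $\Phi$ map each normalized separable $H\in\R^{r\times n}_+$ to a nonempty convex subset of a fixed box $[0,R]^n$, and have a closed graph. Let $\zeta\ge0$, and suppose that every $y\in\Phi(H)$ satisfies $e^Ty\le r+\zeta$ and $y(\Omega_k)\ge1-\zeta$ for all $k$. Let $I_1,\dots,I_r$ be a partition of $\{1,\dots,n\}$, and let $z\ge0$ satisfy $z(I_k)=1$ for all $k$. Then there are $H$ and $y\in\Phi(H)$ such that $\Omega_k\subseteq I_k$ for all $k$, and
\[
z_i-\zeta\le y_i\le z_i+n\zeta\qquad\text{for all } i .
\]
\end{theorem}
\begin{proof}
Let $U=\{u\ge0\mid u(I_k)=1\text{ for all }k\}$. For $u\in U$, define $H(u)$ by
\[
h_i=(1-t_i)e_k+t_ie_{k+1},\qquad t_i=\frac12\Big(1-\frac{u_i}{\max_{j\in I_k}u_j}\Big)\qquad(i\in I_k),
\]
where $e_{r+1}=e_1$. This matrix is separable and continuous in $u$, and its clusters are $\Omega_k=\{i\in I_k\mid u_i>0\}$. The map
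\[
(u,y)\mapsto\big(\argmax_{v\in U}v^T(z-y)\big)\times\Phi(H(u))
\]
on the compact convex set $U\times[0,R]^n$ has nonempty convex values and a closed graph. By Kakutani's theorem \cite{K41}, it has a fixed point $(u,y)$. There, $c_k=\max_{i\in I_k}(z_i-y_i)$ is attained at every $i\in\Omega_k$, hence $|\Omega_k|c_k=z(\Omega_k)-y(\Omega_k)\le\zeta$. This gives the lower bounds. The upper bounds then follow from $e^T(y-z)\le\zeta$.
\end{proof}

For example, take $n=r+3$ and $z=(\frac12,\frac12\,;\,\frac13,\frac13,\frac13\,;\,1\,;\dots;\,1)$. If $\zeta<\frac1{6(n+1)}$, the $r$ largest entries of $y$ miss $\Omega_2$. Unlike Theorem~\ref{th:hott}, this concerns some optimal solution, and not necessarily all of them.

\section{Dealing with Duplicates and Near Duplicates using a Random Objective}\label{sec:pos}

In view of Section~\ref{sec:neg}, we both randomize $p$ and modify the constraints. Consider
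\begin{subequations}\label{lp}
\begin{align}
\min_{X\in\R^{n\times n}}\quad&p^T\diag(X)\nonumber\\
\text{such that}\quad&\Big\|\sum_iX(i,j)(\tilde m_i-\tilde m_j)\Big\|_1\le4\epsilon\quad\text{for all }j,\label{lpa}\\
&\sum_i\min\{X(i,j),\,3X(i,j)\}\ge1\quad\text{for all }j,\label{lpb}\\
&X(i,j)\le X(i,i),\quad X(i,i)\ge0\quad\text{for all }i,j.\label{lpc}
\end{align}
\end{subequations}
This can be written as a linear program with $\mathcal O(n^2+mn)$ variables and constraints, and $X=I_n$ is feasible. If $X$ is nonnegative and its columns sum to one, then \eqref{lpb} holds and \eqref{lpa} reads $\|\tilde M-\tilde MX\|_1\le4\epsilon$, as in the model of \cite{GL14}. The new feature is that negative entries are allowed, but count three times in \eqref{lpb}.

The reason is the following. A column with $H(k,i)=1-t$ can be turned into a multiple of $w_k$ by subtracting other columns of $W$, with total coefficient $t$. It is then worth $1-3t$ in \eqref{lpb}. We will see that these values add up linearly, up to the noise, so that mixing near duplicates brings almost nothing. The model therefore buys, in each cluster, the column with the best ratio of cost to value. Randomness ensures that this column wins by a margin.

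\begin{algorithm}[ht!]
\caption{Extracting Columns by Linear Programming with a Random Objective\label{alg}}
\begin{algorithmic}[1]
\REQUIRE The matrix $\tilde M$, the rank $r$, a bound $\epsilon$ on the noise, an accuracy $0<\rho\le\frac1{10}$.
\ENSURE An index set $\K$.
\STATE Let $\lambda=\frac1\rho\ln(1+\frac nr)$. Draw $U_1,\dots,U_n$ independently and uniformly in $[0,1]$.
\STATE Let $\xi_i=\frac1\lambda\ln(1+\frac nrU_i)\in[0,\rho]$ and $p_i=\exp(\xi_i)$.
\STATE Compute any optimal solution $X$ of \eqref{lp}, and return $\K=\{i\mid X(i,i)>\frac12\}$.
\end{algorithmic}
\end{algorithm}

\subsection{Feasible Diagonals}

In Lemmas~\ref{lem:nec}--\ref{lem:opt}, we let $\eta=\epsilon/\nu$ and assume that
\begin{equation}\label{small}
r\eta\le5\cdot10^{-5}.
\end{equation}
Let $\phi(x)=\|x^+\|_1-3\|x^-\|_1$, which is concave and positively homogeneous. We say that $x\in\R^n$ \emph{represents} $j$ if $\|\sum_ix_i(\tilde m_i-\tilde m_j)\|_1\le4\epsilon$ and $\phi(x)\ge1$. Increasing $x_j$ preserves both conditions. Hence $y\ge0$ is the diagonal of a feasible solution of \eqref{lp} if and only if every $j$ is represented by some $x\le y$. We then call $y$ feasible.

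For $i\in\Omega_k$, define the value $q_i=(3H(k,i)-2)^+\in[0,1]$, and let
\[
D_k=\{i\in\Omega_k\mid q_i>0\},\qquad Q_k(y)=\sum_{i\in\Omega_k}q_iy_i .
\]
The next two lemmas compare feasibility with the $r$ separate conditions $Q_k(y)\ge1$.

\begin{lemma}\label{lem:nec}
Let $y\ge0$, and let $x\le y$ represent $j$. For any $k$, with $\theta=3(1-H(k,j))+8\eta$,
\[
1+\Big(\frac12-\theta\Big)\sum_{i\notin\Omega_k}x_i^+\ \le\ Q_k(y)+\theta\,y(\Omega_k)+12\eta .
\]
\end{lemma}
\begin{proof}
Let $t_i=1-H(k,i)$. By duality, there is a vector $f$ with $W^Tf=e_k$ and $\|f\|_\infty\le1/\nu$. Then $f^T(\tilde m_j-\tilde m_i)$ differs from $t_i-t_j$ by at most $2\eta$. Since $\phi(x)\ge0$, we have $\|x\|_1\le\frac43\|x^+\|_1$. Therefore
\[
\sum_ix_i^+(t_i-t_j)-\|x^-\|_1\le\sum_ix_i(t_i-t_j)\le4\eta+\tfrac83\eta\|x^+\|_1 .
\]
Inserting the resulting lower bound on $\|x^-\|_1$ in $\phi(x)\ge1$ gives
\[
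1\le12\eta+\sum_ix_i^+(1-3t_i+\theta).
\]
For $i\in\Omega_k$, the $i$th term is at most $y_i(q_i+\theta)$. For $i\notin\Omega_k$, we have $1-3t_i\le-\frac12$.
\end{proof}

\begin{lemma}\label{lem:suf}
Let $y\ge0$ satisfy $Q_k(y)\ge1-22\eta$ and $y(\Omega_k)\le1.4$ for all $k$. Then $j$ is represented by some $x\le y$, unless there is an index $k$ such that
\begin{equation}\label{crit}
Q_k(y)<1\qquad\text{and}\qquad H(k,j)>1-32\eta .
\end{equation}
\end{lemma}
\begin{proof}
For $i\in D_l$, let $v_i=e_i-\sum_{l'\ne l}H(l',i)e_{a_{l'}}\in\R^n$. Then
\[
v_i\le e_i,\qquad Hv_i=H(l,i)e_l,\qquad\phi(v_i)=q_i,\qquad\|v_i\|_1\le\tfrac43 .
\]
Let $b_l=\sum_{i\in D_l}H(l,i)y_i$, so that $0.99\le Q_l(y)\le b_l\le1.4$. Let $k$ maximize $H(k,j)/b_k$, and put $\mu=b_k/H(k,j)\ge0.99$. The numbers $c_l=\mu H(l,j)/b_l$ lie in $[0,1]$, and $c_k=1$. Hence
\[
x=\sum_lc_l\sum_{i\in D_l}y_iv_i
\]
satisfies $x\le y$ and $Hx=\mu h_j$. It follows that $e^Tx=\mu$ and $\sum_ix_i(m_i-m_j)=0$. Moreover,
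\[
\phi(x)\ge B:=\sum_lc_lQ_l(y)\ge Q_k(y)+\frac{0.99^2}{1.4}\big(1-H(k,j)\big)\ge Q_k(y)+0.7\big(1-H(k,j)\big),
\]
and $\|x\|_1\le\frac43\cdot\frac{1.4}{0.99}B\le2B$. If \eqref{crit} fails for this $k$, then $B\ge1$. Thus $x/B\le y$ and $\phi(x/B)\ge1$. The residual of $x/B$ comes from the noise alone, and is at most $2\epsilon\|x/B\|_1\le4\epsilon$.
\end{proof}

\subsection{Concentration of the Weights inside a Cluster}

Let $p\in[1,1.11]^n$. Let $j_k$ minimize $p_i/q_i$ over $D_k$, and let $\pi_k$ be the minimum. Since $q_{a_k}=1$,
\begin{equation}\label{pi}
1\le1/q_{j_k}\le\pi_k\le p_{a_k}\le1.11 .
\end{equation}
Define the reduced costs $g_i=p_i-\pi_kq_i$ for $i\in\Omega_k$, and $g_i=p_i$ if $i$ is in no cluster. Then $g\ge0$ and $g_{j_k}=0$. None of these quantities depends on $N$.

\begin{lemma}\label{lem:opt}
The diagonal $y$ of any optimal solution of \eqref{lp} satisfies, for all $k$,
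\[
\text{(i) }\ Q_k(y)\ge1-22\eta,\qquad
\text{(ii) }\ g^Ty\le24r\eta,\qquad
\text{(iii) }\sum_{i\in\Omega_k}g_i(y_i-300\eta)^+\le25\eta .
\]
\end{lemma}

Using (ii) alone would lose a factor $r$ in Theorem~\ref{th:main}. Part (iii) avoids this by modifying one cluster at a time, while leaving on each of its columns the small weight that the other clusters may need.

\begin{proof}
By Lemma~\ref{lem:suf} and \eqref{pi}, the vector $\sum_ke_{j_k}/q_{j_k}$ is feasible. Hence
\[
e^Ty\le p^Ty=g^Ty+\sum_k\pi_kQ_k(y)\le\sum_k\pi_k\le1.11r .
\]
Lemma~\ref{lem:nec} with $j=a_k$ gives $1-Q_k(y)\le12\eta+8\eta\,y(\Omega_k)$. Consequently,
\[
g^Ty+\sum_k\pi_k(Q_k(y)-1)^+\le\sum_k\pi_k(1-Q_k(y))^+\le1.11\,(12+8.88)\,r\eta\le24r\eta .
\]
This proves (ii). It also gives $y(\Omega_k)\le\pi_kQ_k(y)+g^Ty\le\pi_k+24r\eta\le1.2$, and (i) follows.

For (iii), fix $k$ and let $d_i=(y_i-300\eta)^+$ for $i\in\Omega_k\setminus\{j_k\}$. Construct $y'$ from $y$ by decreasing each such entry by $d_i$, and increasing the entry $j_k$ by
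\[
\frac1{q_{j_k}}\Big(\sum_iq_id_i+(1-Q_k(y))^+\Big).
\]
Then $Q_k(y')\ge1$ and $y'(\Omega_k)\le1.11(1.2+22\eta)\le1.4$, while the other clusters are unchanged.

We claim that $y'$ is feasible. By Lemma~\ref{lem:suf}, we only need to consider an index $j$ such that $Q_l(y)<1$ and $H(l,j)>1-32\eta$ for some $l\ne k$. Let $x\le y$ represent $j$. Apply Lemma~\ref{lem:nec} to the cluster $l$, where $\theta\le104\eta\le0.01$:
\[
0.49\sum_{i\notin\Omega_l}x_i^+\le1.2\cdot104\eta+12\eta\le137\eta .
\]
Thus $x_i\le300\eta$ for all $i\in\Omega_k$. Hence $x\le y'$, which proves the claim. By optimality of $y$,
\[
0\le p^T(y'-y)=\pi_k(1-Q_k(y))^+-\sum_ig_id_i ,
\]
and (iii) follows from (i) and \eqref{pi}.
\end{proof}

\subsection{Robustness of Algorithm~\ref{alg}}

It remains to count the near ties. The following lemma is a variant of the isolation lemma \cite{MVV87}. Its proof is the usual argument for exponential shifts and truncated exponential radii in random partitions \cite{B96,MPX13}.

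\begin{lemma}\label{lem:iso}
Let $D_1,\dots,D_r$ be any disjoint nonempty subsets of $\{1,\dots,n\}$. Let $z_i=s_i+\xi_i$, where the $s_i$ are constants and $\xi$ is drawn as in Algorithm~\ref{alg}. Let $j_k$ be the almost surely unique minimizer of $z_i$ over $D_k$. For $u\ge0$, let $Z(u)$ be the number of pairs $(k,i)$ with $i\in D_k\setminus\{j_k\}$ and $z_i\le z_{j_k}+u$. If $\lambda u\le1$, then $\E Z(u)\le3.5\,r\lambda u$.
\end{lemma}
\begin{proof}
The distribution function $G$ of $\xi_i$ satisfies $G(v)+\frac rn=\frac rn\exp(\lambda v)$ on $[0,\rho]$, and is constant on either side of this interval. Hence, for all real $v$,
\[
G(v+u)-G(v)\le(\exp(\lambda u)-1)\Big(G(v)+\frac rn\Big).
\]
Let $i\in D_k$ with $|D_k|\ge2$, and condition on $v=\min_{j\in D_k\setminus\{i\}}z_j-s_i$. The left-hand side is the probability that $(k,i)$ is counted, and $G(v)$ is the probability that $i=j_k$. Taking expectations and summing gives $\E Z(u)\le2r(\exp(\lambda u)-1)\le3.5\,r\lambda u$.
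\end{proof}

\begin{theorem}\label{th:main}
Let $M=WH$ be normalized and $r$-separable with $\nu>0$, and let $0<\rho\le\frac1{10}$. With probability at least
\[
1-3000\,\frac{\epsilon}{\nu\rho}\,r\ln\Big(1+\frac nr\Big)
\]
over the choice of $p$, there is a $\rho$-pure set $\K$ such that, for every $N$ with $\|N\|_1\le\epsilon$ and every optimal solution $X$ of \eqref{lp},
\[
X(i,i)\ge0.69\ \text{ for } i\in\K,\qquad X(i,i)\le0.3\ \text{ for } i\notin\K .
\]
In particular, Algorithm~\ref{alg} is then $(\epsilon,\rho)$-exact at $M$.
\end{theorem}
\begin{proof}
Let $\gamma=r\lambda\eta$. We may assume $3000\gamma<1$, which implies \eqref{small} since $\lambda\ge10\ln2$. We have $1\le p_i\le\exp(\rho)\le1.11$. Let $\K=\{j_1,\dots,j_r\}$ be defined as before Lemma~\ref{lem:opt}. By \eqref{pi}, $H(k,j_k)\ge q_{j_k}\ge\exp(-\rho)\ge1-\rho$, so $\K$ is $\rho$-pure.

Apply Lemma~\ref{lem:iso} with $s_i=-\ln q_i$, so that $z_i=\ln(p_i/q_i)$. Let $2\lambda u\le1$, hence $u\le\frac12$. If $g_i\le u$, then $i\in D_k$ for some $k$, and $\pi_kq_i\ge(1-u)p_i\ge\exp(-2u)p_i$. This means that $z_i\le z_{j_k}+2u$. Therefore the set $T(u)=\{i\notin\K\mid g_i\le u\}$ has expected size at most $7r\lambda u$. By Markov's inequality and \eqref{small}, the two conditions
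\[
T(250\eta)=\emptyset,\qquad|T(240r\eta)|\le\frac1{3000\eta}
\]
hold except with probability at most $1750\gamma+7\cdot240\cdot3000\,r\eta\,\gamma\le2002\gamma$. They do not involve $N$.

Assume that they hold, and let $y$ be an optimal diagonal for any admissible $N$. We have three estimates.
\begin{itemize}
\item By Lemma~\ref{lem:opt}(ii), the indices with $g_i>240r\eta$ have total weight at most $0.1$. They include all indices outside the clusters.
\item By Lemma~\ref{lem:opt}(iii) and the first condition, $\sum_{i\in\Omega_k\setminus\{j_k\}}(y_i-300\eta)^+\le0.1$ for each $k$.
\item By the second condition, $\sum_{i\in T(240r\eta)}\min\{y_i,300\eta\}\le0.1$.
\end{itemize}
Hence $y(\Omega_k\setminus\{j_k\})\le0.3$ for each $k$, and $y_i\le0.3$ for all $i\notin\K$. Finally, Lemma~\ref{lem:opt}(i) gives $y_{j_k}\ge Q_k(y)-0.3\ge0.69$.
\end{proof}

\begin{remark}[Choice of $\rho$]
Algorithm~\ref{alg} does not use $\nu$. If a lower bound on $\nu$ is known, one can take the smallest $\rho$ allowed by Theorem~\ref{th:main}. For a fixed failure probability, and provided this $\rho$ is at most $\frac1{10}$, the error is then $\mathcal O\big(r\log(1+\frac nr)\frac\epsilon\nu\big)$, with $\nu$ standing for that lower bound.
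\end{remark}

\section{Tightness of the Bound}\label{sec:tight}

\subsection{A Necessary Condition for Any Algorithm}

The bounds of \cite{G13} do not depend on $n$, so one may suspect that the logarithm in Theorem~\ref{th:main} comes from our model. It does not. The proof below is a volume argument, in the spirit of the packing bounds of differential privacy \cite{HT10}. Running time plays no role, and we only assume that the events involved are measurable.

\begin{theorem}\label{th:low}
Let $n\ge404r$, $0<\rho<\frac12$, and $W=W_\beta$ as in \eqref{Wbeta}. For every randomized algorithm, there is a normalized $r$-separable matrix $M=WH$ at which it is $(\epsilon,\rho)$-exact with probability at most
\[
\exp\left(-\frac1{64}\,\min\Big\{4,\frac\epsilon{\beta\rho}\Big\}\;r\ln\Big\lfloor\frac nr\Big\rfloor\right).
\]
In particular, probability $\frac12$ at every such $M$ requires $\epsilon\le\dfrac{45\,\nu\rho}{r\ln\lfloor n/r\rfloor}$.
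\end{theorem}
\begin{proof}
Let $n_0=\lfloor n/r\rfloor$, $L=\ln n_0\ge6$ and $b=\min\{\frac12,\frac\epsilon{8\beta\rho}\}$. Take disjoint index sets $I_1,\dots,I_r$ of size $n_0$. Give their elements independent exponential variables $u_i$ of mean one, and let $u_k^*=\max_{i\in I_k}u_i$. Define the separable matrix $M(u)=WH(u)$ by
\[
h_i=(1-t_i)e_k+t_ie_{k+1},\qquad t_i=\min\Big\{\frac12,\frac{4\rho}L(u_k^*-u_i)\Big\}\qquad(i\in I_k),
\]
where $e_{r+1}=e_1$. Any remaining column of $H(u)$ is $(e_1+e_2)/2$. A $\rho$-pure set consists of indices $j_k\in I_k$ with $u_{j_k}\ge u_k^*-L/4$.

Fix the random choices of the algorithm. For $\K=\{j_1,\dots,j_r\}$ with $j_k\in I_k$, let $A_\K$ be the set of vectors $u$ such that the algorithm is exact at $M(u)$ with output $\K$. Let $A$ be the union of these sets. Let $\Psi_\K$ be the bijection that replaces each $u_{j_k}$ with $u_{j_k}-b\min\{u_{j_k},L\}$. It changes each $u_k^*-u_i$ by at most $bL$, hence each column of $M(u)$ by at most $2\beta\cdot4\rho b\le\epsilon$. So the algorithm returns $\K$ on $M(u')$ for every $u'\in\Psi_\K(A_\K)$. It follows that the sets $\Psi_\K(A_\K)$ are disjoint.

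Let $V_k=(L-u_k^*)^+$. On $A_\K$ we have $\min\{u_{j_k},L\}\ge\frac34L-V_k$, and the Jacobian of $\Psi_\K$ is at least $(1-b)^r$. A change of variables gives
\[
1\ge\sum_\K\Prob\big(\Psi_\K(A_\K)\big)\ge\E[\mathbf 1_AJ],\qquad\text{where}\quad J=\prod_k(1-b)\exp\big(b(\tfrac34L-V_k)\big).
\]
For $0\le v\le L$, we have $\Prob(V_k>v)=(1-\exp(v)/n_0)^{n_0}\le\exp(-v)$. Hence $\E\exp(bV_k)\le(1-b)^{-1}$. The $V_k$ are independent, and $(1-b)^{-2}\le\exp(3b)$. By the Cauchy--Schwarz inequality,
\[
\Prob(A)^2\le\E[\mathbf 1_AJ]\;\E[1/J]\le\exp\big(rb(3-\tfrac34L)\big)\le\exp(-rbL/4).
\]
Averaging over the random choices of the algorithm, we find a vector $u$ such that it is exact at $M(u)$ with probability at most $\exp(-rbL/8)$, which is the stated bound. The last claim follows from $rL/16>\ln2$, $64\ln2<45$ and $\beta\le\nu$.
\end{proof}

\subsection{Rank-Deficient Matrices}

Lemma~\ref{lem:nec} needs $W$ to have full column rank. If one accepts to group the columns explicitly, the same rate holds for every $\kappa$-robustly conical matrix.

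\begin{theorem}\label{th:cone}
There is a randomized algorithm that takes as input $\tilde M$, $r$, $\kappa>0$ and $0<\rho\le\frac1{10}$, solves $n^2+n$ linear programs of polynomial size, and is $(\epsilon,\rho)$-exact at $M$ with probability at least $1-60\frac\epsilon{\kappa\rho}\,r\ln(1+\frac nr)$.
\end{theorem}
\begin{proof}
The algorithm and its analysis are given in Appendix~\ref{app:cone}.
\end{proof}

\subsection{Comparison with Post-Processing}

Let $\omega=\min_{k\ne l}\|w_k-w_l\|_1$. The post-processed algorithms of \cite{G13,GL14} require $\epsilon<\frac{\omega\kappa}{99(r+1)}$, and their error is at most $49(r+1)\frac\epsilon\kappa+2\epsilon$. The bounds of \cite{M22} have the same order and do not need $\epsilon$ as an input. Algorithm~\ref{alg} tolerates noise of order $\nu/(r\log(1+\frac nr))$, with no factor $\omega$. Neither condition implies the other. For $W_\beta$, they are of order $\beta^2/r$ and $\beta/(r\log(1+\frac nr))$ respectively, so ours is weaker when $\beta$ is small. On the other hand, our error bound has an additional logarithm, and our constants, which we did not optimize, are larger.

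Theorem~\ref{th:low} concerns exactness, and not approximate recovery. The algorithms just cited, like those of \cite{AGKM11,GV14}, recover $W$ approximately under conditions that do not involve $n$. Being deterministic, none of them is exact at every $M$, however small $\epsilon$ is.

\section{Conclusion and Further Work}

The objective of Hottopixx cannot be relied on to break ties once there is noise. With random costs and priced negative coefficients, a linear program does break them, and its choice does not depend on the noise. The factor $r\log(n/r)$ that it pays for this is unavoidable.

We do not know whether a model of this kind, using no distances between columns, attains the bound of Theorem~\ref{th:cone} for rank-deficient $W$. We also do not know whether enlarging the tolerance in \eqref{hott} could replace the negative coefficients. Finally, our results are theoretical, and the practical behavior of \eqref{lp} remains to be tested.

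\appendix

\section{Proof of Theorem~\ref{th:hott}}\label{app:hott}

\paragraph{Construction.}
Let $m=r+4$, $w_1=e_1$, $w_2=e_2$, and $w_k=\frac13(e_1+e_2+e_k)$ for $3\le k\le r$. Then $\|Wz\|_1\ge\frac13\|z\|_\infty$ for all $z$, and $\|w_3-\frac13(w_1+w_2)\|_1=\frac13$. Hence $\kappa=\nu=\frac13$.

Let $t=\frac{2\epsilon}{1-\epsilon}$. We add $s=2$ types of near duplicates of $w_3$, and $s=4$ types of near duplicates of $w_4$. For $k\in\{3,4\}$ and $1\le i\le s$, the observed column of type $i$ is
\[
d_{ki}=(1-t)w_k+t\,w_{\sigma(i)}+\epsilon u_i,\qquad u_i=\frac{s\,e_{r+i}-\sum_{j=1}^se_{r+j}}{2(s-1)},
\]
where $\sigma(i)=1$ for odd $i$ and $\sigma(i)=2$ for even $i$. The term $\epsilon u_i$ is the noise; note that $\|u_i\|_1=1$ and $\sum_iu_i=0$. The $n-r$ columns other than $a_1,\dots,a_r$ are copies of these six vectors, with at least $\ell=\lfloor(n-r)/6\rfloor$ copies of each. For $k\in\{3,4\}$, column $a_k$ receives the noise $-\epsilon e_k$, so that
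\begin{equation}\label{avg}
\tilde m_{a_k}=w_k-\epsilon e_k=\frac{1-\epsilon}s\sum_{i=1}^sd_{ki}.
\end{equation}
The other columns $a_k$ receive no noise. We will show that Hottopixx fails whenever
\begin{equation}\label{cheap}
\text{for $k=3,4$, each type in $\Omega_k$ has a copy that costs less than $a_k$.}
\end{equation}
For (a), order the columns so that $a_3$ and $a_4$ have the two largest costs. For (b), order them uniformly at random. Then \eqref{cheap} fails with probability at most $\frac6{\ell+1}\le\frac{36}{n-r}$, so the same is true for some fixed order.

\paragraph{Moving the weights.}
Call $y\ge0$ \emph{admissible} if $e^Ty=r$ and every $j$ has a vector $0\le x\le y$ with $\|\tilde m_j-\tilde Mx\|_1\le2\epsilon$. An admissible $y\le e$ is the diagonal of a feasible solution of \eqref{hott}: replace each $x$ with the convex combination of $x$ and $e_j$ whose $j$th entry is $y_j$.

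Let $y$ be an optimal diagonal. For $k=3,4$, move the weight of each type to its cheapest copy, and divide the weight of $a_k$ equally among these $s$ copies. By \eqref{avg}, the resulting vector $y'$ is admissible. By \eqref{cheap}, $p^Ty'<p^Ty$ unless $y'=y$.

\paragraph{The weights are forced.}
The constants in $\mathcal O(\cdot)$ depend only on $r$, and $\epsilon$ is small. Let $j\in\Omega_k$ for any $k$, and let $0\le x\le y'$ satisfy $\|\tilde m_j-\tilde Mx\|_1\le2\epsilon$. Then $(1-\epsilon)\|x\|_1\le1+3\epsilon$, hence $\|w_k-WHx\|_1=\mathcal O(\epsilon)$ and $(Hx)_k\ge1-\mathcal O(\epsilon)$. Since $H(k,i)\le t$ outside $\Omega_k$, we get $y'(\Omega_k)\ge x(\Omega_k)\ge1-\mathcal O(\epsilon)$. This holds for all $k$, and $e^Ty'=r$. Therefore
\begin{equation}\label{close}
y'(\Omega_k)=1+\mathcal O(\epsilon),\qquad\sum_{i\in\Omega_k}|y'_i-x_i|=\mathcal O(\epsilon).
\end{equation}

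Now fix $k\in\{3,4\}$, and index the $s$ cheapest copies by their types. Let $x$ be the vector associated with the column $d_{ki}$, and let
\[
f=e_k-e_{3-\sigma(i)}+2e_{r+i}-\sum_{j=1}^se_{r+j},\qquad\|f\|_\infty=1 .
\]
We have $f^Tw_1\le0$, $f^Tw_2\le0$, and $f^Tw_l=-\frac13$ for $l\notin\{1,2,k\}$. Hence $f$ is nonpositive on all observed columns outside $\Omega_k$. Inside $\Omega_k$,
\[
f^Td_{kj}=-t\,\mathbf 1_{\sigma(j)\ne\sigma(i)}+\epsilon\,\frac{s\mathbf 1_{j=i}-1}{s-1}.
\]
Therefore
\[
2\epsilon\ge f^T(d_{ki}-\tilde Mx)\ge\epsilon+t\sum_{j:\,\sigma(j)\ne\sigma(i)}x_j-\epsilon\,\frac{sx_i-x(\Omega_k)}{s-1}.
\]
Let $P_1$ and $P_2$ be the total weights in $y'$ of the odd and even types. Using $t\ge2\epsilon$ and \eqref{close},
\[
\frac{sy_i'-1}{s-1}\ge2P_{3-\sigma(i)}-1-\mathcal O(\epsilon),\qquad P_1+P_2=1+\mathcal O(\epsilon).
\]
By symmetry, assume $P_2\ge P_1$. Then each odd type has weight at least $\frac1s-\mathcal O(\epsilon)$. So $P_1\ge\frac12-\mathcal O(\epsilon)$, and the same bound holds for the even types. By \eqref{close}, every type has weight $\frac1s+\mathcal O(\epsilon)$.

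In particular $y'\le e$, so $y'$ is feasible and $y'=y$. Thus $y$ has $r-2$ entries close to one, two entries close to $\frac12$ in $\Omega_3$, and four entries close to $\frac14$ in $\Omega_4$. Its $r$ largest entries avoid $\Omega_4$. All extracted columns then have a zero fourth entry, whereas the fourth entry of $w_4$ is $\frac13$. \qed

\section{Proof of Theorem~\ref{th:cone}}\label{app:cone}

We give each column a score that bounds its impurity and is Lipschitz in the data. It is a quantitative relative of the robust loner test of \cite{AGKM11}. Define
\[
F_{ij}=\frac1\kappa\min_{z\in\Delta^n}\|2m_j-m_i-Mz\|_1,\qquad
s_i=\max_{z\in\Delta^n}\Big(\sum_jz_j\min\{F_{ij},1\}-\frac2\kappa\|m_i-Mz\|_1\Big).
\]
Let $\tilde F$ and $\tilde s$ be the same quantities for $\tilde M$. With $\eta=\epsilon/\kappa$, we have $|\tilde F_{ij}-F_{ij}|\le4\eta$ and $|\tilde s_i-s_i|\le8\eta$.

The algorithm draws $\xi$ as in Algorithm~\ref{alg}. It forms the graph on $S=\{i\mid\tilde s_i\le0.15\}$ in which $i$ and $j$ are adjacent if $\min\{\tilde F_{ij},\tilde F_{ji}\}\le0.2$. From each connected component, it returns a minimizer of $\tilde s_i+\xi_i$.

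We may assume $60r\lambda\eta<1$, so that $8\eta\le0.02$. By the definition of $\kappa$,
\begin{equation}\label{kap}
\|w_k-Wh\|_1\ge\kappa(1-h(k))\qquad\text{for all }h\in\Delta^r .
\end{equation}
We use four facts.
\begin{enumerate}
\item If $H(k,j)\ge\frac12$, then $2h_j-e_k\in\Delta^r$ and $F_{a_kj}=0$. Hence $\min\{F_{a_kj},1\}\le2(1-H(k,j))$ for all $j$, and \eqref{kap} gives $s_{a_k}=0$.
\item By \eqref{kap}, $F_{ia_k}\ge1-H(k,i)$. So $D_k:=\{i\mid F_{ia_k}\le0.2\}$ contains only indices with $H(k,i)\ge0.8$. These sets are disjoint, and $a_k\in D_k$.
\item Taking $z=\sum_kH(k,i)e_{a_k}$ gives $s_i\ge\min\{1,\min_kF_{ia_k}\}$.
\item If $i\in D_k$ and $j\in D_l$ with $k\ne l$, then $F_{ij}\ge0.4$. Indeed, let $z$ and $z'$ attain $F_{ij}$ and $F_{ja_l}$. By \eqref{kap},
\[
0.8\kappa\le\kappa(1-H(l,i))\le\|4w_l-m_i-Mz-2Mz'\|_1\le\kappa(F_{ij}+2F_{ja_l})\le\kappa(F_{ij}+0.4).
\]
\end{enumerate}
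By Facts~1 and~3, $S$ contains all the $a_k$ and lies in $\bigcup_kD_k$. By Facts~1, 2 and~4, its components are the sets $S\cap D_k$.

Let $j_k$ minimize $s_i+\xi_i$ over $D_k$. Comparing with $a_k$ gives $s_{j_k}\le\rho\le0.1$. Hence $j_k\in S$ for every admissible $N$, and $\{j_1,\dots,j_r\}$ is $\rho$-pure by Facts~2 and~3. If $Z(16\eta)=0$ in Lemma~\ref{lem:iso}, then $j_k$ is also the unique minimizer of $\tilde s_i+\xi_i$ over $S\cap D_k$, for all $k$ and all admissible $N$. This event fails with probability at most $56\,r\lambda\eta$. \qed

\end{document}
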